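# Sharp exponents for insecticide-assisted *Wolbachia* releases in a model of Mendelian and maternal inheritance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Insecticide lowers the number of *Wolbachia*-infected mosquitoes needed to replace a wild population, but it also selects for resistance, which limits the gain. We determine this limit in the inheritance model of Pérez Estigarribia, Bliman and Schaerer, with spraying as a second control. We assume complete cytoplasmic incompatibility, cost-free resistance, a density dependence and a positive fecundity cost of infection common to all genotypes, and viability of the resistant infected mosquitoes under spraying.

Let $q_0\to0$ be the initial frequency of the resistance allele. If heterozygotes are at least partly resistant, the least total release over all spraying and release schedules is $q_0^{\gamma+o(1)}$. We compute $\gamma\ge0$ for susceptible and for resistant releases. If resistance is recessive and spraying makes susceptible mosquitoes nonviable, the least release is $\exp(-(\Gamma+o(1))/q_0)$, with an explicit $\Gamma>0$. Beyond an explicit threshold on the strength of the insecticide, no single uninterrupted spraying campaign attains these rates, whereas intermittent spraying does.

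## I. Introduction

Wild *Aedes* populations can be replaced by mosquitoes carrying *Wolbachia*, which transmit dengue poorly [2]. The infection spreads unaided only above a threshold frequency [3], so the number of insects to be reared is comparable to the wild population. Optimal releases have been studied in [4], [5], [6], and prior thinning by insecticide in [7], [8]. In a genetically uniform population, an insecticide that causes a sustained decline makes the required release as small as desired. Resistance changes this, because the population eventually rebounds.

Resistance also affects the released insects. Susceptible strains can be at a serious disadvantage [9], [10]. Conversely, Hoffmann and Turelli [11] proposed releasing a resistant strain, so that the infection hitchhikes with the selected allele. Pérez Estigarribia, Bliman and Schaerer [1] built a density-dependent model covering these interactions and designed feedback releases for it. They left for future work the reduction of the total release by means of insecticide.

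The purpose of this note is to find how far that reduction can go. We use the model of [1] under the assumptions of Section II, and let the initial resistance frequency $q_0$ tend to zero. We prove lower bounds valid for every spraying and release schedule, and construct schedules matching them on the logarithmic scale.

- With partly or fully dominant resistance, the least release is $q_0^{\gamma+o(1)}$. A resistant strain gives a larger exponent than a susceptible one exactly when infected heterozygotes have a reproduction number above two in the sprayed susceptible population.
- With recessive resistance and an insecticide that makes susceptible mosquitoes nonviable, the least release is exponentially small in $1/q_0$.
- When susceptible mosquitoes decline fast enough, uninterrupted spraying loses a polynomial factor in the first case and an exponential factor in the second.

Two ingredients come from the theory of evolutionary rescue [12]. In a constant environment, the minimal size of a population rescued by a rare allele was studied by Orr and Unckless [13]. The simplest of our exponents, $\ell/\sigma$ below, is the one given by that classical two-type calculation. Uecker [14] observed that a slow decline of the wild type can impede rescue under random mating, because mating breaks up resistant homozygotes. The same mechanism explains the advantage of intermittent spraying. To our knowledge, the optimal rates over all schedules, and the lower bounds establishing them, are new.

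Section II presents the controlled model. Section III gives balance equations and a comparison result between infected and uninfected mosquitoes. The main results are stated in Section IV. The lower bounds are proved in Section V, and the matching strategies are built in Section VI. Section VII gives examples. Three technical lemmas are proved in the Appendix.

## II. Controlled model

### A. Preliminaries

The indices $i=1,2,3$ denote the genotypes $(r,r)$, $(r,s)$, $(s,s)$, where $r$ is the resistant allele and $s$ the susceptible one. The state is $A=(U,W)\in\mathbb R^3_+\times\mathbb R^3_+$, the densities of uninfected and infected adults. For $X\in\mathbb R^3_+$ put
$$|X|=X_1+X_2+X_3,\qquad X_r=X_1+\tfrac12X_2,\qquad X_s=X_3+\tfrac12X_2 .$$
We write $|A|=|U|+|W|$, and $|a|_+=\max\{a,0\}$ for real $a$. The heredity functions of [1] are
$$\alpha^U=\frac{B(U,U)}{|A|},\qquad \alpha^W=\frac{B(U+W,W)}{|A|},$$
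where
$$B(X,Y)=(X_rY_r,\ X_rY_s+X_sY_r,\ X_sY_s).$$
They express random mating, perfect maternal transmission and complete cytoplasmic incompatibility.

### B. Inheritance model with controlled spraying

Under spraying, uninfected mosquitoes of genotype $i$ have low-density recruitment rate $m_i$ and mortality $\mu_i$. For infected ones these rates are $\phi m_i$ and $\mu^W_i$. Without spraying all genotypes have the same rates, indexed by $0$. With spraying $u(t)\in[0,1]$ and releases $v(t)\in\mathbb R_+^3$, the model is
$$\begin{aligned}
\dot U_i&=M_i\,\alpha^U_i-\big(u\mu_i+(1-u)\mu_0\big)U_i,\\
\dot W_i&=\phi M_i\,\alpha^W_i-\big(u\mu^W_i+(1-u)\mu^W_0\big)W_i+v_i .
\end{aligned}\tag{1}$$
Here $M_i=u\,m_ih_1+(1-u)\,m_0h_0$, and larval competition acts through
$$h_1=h\Big(\sum_i m_i(\alpha_i^U+\phi\alpha_i^W)\Big),\qquad h_0=h\Big(m_0\sum_i(\alpha_i^U+\phi\alpha_i^W)\Big).$$

For $u\equiv1$, this is the six-dimensional model of [1] with recruitment rates $m_i^U(b)=m_ig(b)$ and $m_i^W(b)=\phi m_ig(b)$. Indeed, if $E$ is the argument of $h$ and $\nu$ the maturation rate, the larval density $b$ of [1] solves $\nu b=g(b)E$, and one sets $h(E)=g(b)$. This product form is a restriction of the general rates allowed in [1].

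An intermediate value of $u$ is the fraction of time during which the insecticide acts. For a pure adulticide ($m_i=m_0$) it can also be read as a reduced dose.

### C. Assumptions

The following hold throughout.

- **(H1)** The function $h$ is locally Lipschitz and strictly decreasing, with $h(0)=1$ and $h(+\infty)=0$. The product $Eh(E)$, which equals $\nu b$ above, is nondecreasing.
- **(H2)** The rates satisfy $m_0\ge m_1\ge m_2\ge m_3>0$, $\ 0<\mu_0\le\mu_1\le\mu_2\le\mu_3$ and $\mu_0^W\le\dots\le\mu_3^W$. Moreover $\Delta:=(m_1-\mu_1)-(m_3-\mu_3)>0$.
- **(H3)** Infection is costly: $0<\phi<1$ and $\mu_i\le\mu_i^W$ for $i=0,\dots,3$.
- **(H4)** Resistant infected mosquitoes are viable under spraying: $\phi m_1>\mu_1^W$.

In particular $m_0>\mu_0$, $m_1>\mu_1$ and $\phi m_0>\mu_0^W$.

### D. The release problem

The population starts at the unsprayed uninfected equilibrium with resistance frequency $q_0\in(0,1)$:
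$$U(0)=K\big(q_0^2,\ 2q_0(1-q_0),\ (1-q_0)^2\big),\qquad W(0)=0,$$
where $m_0h(m_0K)=\mu_0$.

**Definition 1 (Strategies and least releases).** A *strategy* is a pair $(u,v)$ with $u$ measurable and $v$ integrable. Its *cost* is $\int_0^\infty|v|\,dt$. It is *successful* if $|U(t)|\to0$ and $\liminf_{t\to\infty}|W(t)|>0$. We denote by $J(q_0)$ the infimum of the costs of successful strategies. The infima under the restrictions $v_2=v_3=0$ and $v_1=v_2=0$ are denoted $J_r(q_0)$ and $J_s(q_0)$ respectively.

Every feedback law of finite cost, including those of [1], generates a strategy. Lower bounds on $J$ therefore apply to all such laws.

The letters $c,C$ denote positive constants that may change from line to line. They may depend on the model and on auxiliary parameters, but never on $q_0$ or on the strategy.

## III. Balance equations

### A. Evolution of the uninfected population

Put
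$$n=|U|,\qquad q=\frac{U_r}{n},\qquad x=\frac{U_1}{n},\qquad \xi=\frac{x}{q^2},\qquad y=\frac{|W|}{n}.$$
The ratio $\xi$ measures the excess of resistant homozygotes over Hardy–Weinberg proportions.

For a function $f$ of $U$, let $D_kf$ be its derivative along (1) with $u=k$, so that $\dot f=uD_1f+(1-u)D_0f$. Direct computation gives
$$D_0\ln n=\frac{m_0h_0}{1+y}-\mu_0,\qquad D_0q=0,\qquad D_0x=\frac{m_0h_0}{1+y}(q^2-x),\tag{2a}$$
$$D_1\ln n=\frac{h_1}{1+y}\big(m_1q^2+2m_2q(1-q)+m_3(1-q)^2\big)-\sum_i\mu_i\frac{U_i}{n},\tag{2b}$$
$$\begin{aligned}D_1q={}&\frac{h_1q(1-q)}{1+y}\big((m_1-m_2)q+(m_2-m_3)(1-q)\big)\\&+(\mu_2-\mu_1)(1-q)x+(\mu_3-\mu_2)\,q\,\frac{U_3}{n},\end{aligned}\tag{2c}$$
$$D_1x=\frac{m_1h_1}{1+y}q^2-(\mu_1+D_1\ln n)\,x.\tag{2d}$$
In particular $q$ is nondecreasing.

Let $\eta>0$ be small. We write $o_\eta$ for a quantity that tends to zero with $\eta$, uniformly in time, in $q_0$ and over strategies of cost at most $1$. Such strategies have uniformly bounded trajectories (Lemma A.1).

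Call a state *rare* if $q,y\le\eta$, and *sparse* if moreover $n\le\eta$. Put
$$S(\theta)=(m_2-m_3)\theta+\mu_3-\mu_2 .$$
In rare states, (2) gives
$$\begin{gathered}h_0=h(m_0n)+o_\eta,\qquad h_1=h(m_3n)+o_\eta,\\
D_0\ln n=m_0h_0-\mu_0+o_\eta,\qquad D_1\ln n=m_3h_1-\mu_3+o_\eta,\\
S(h_1)-o_\eta\le D_1\ln q\le S(h_1)+o_\eta+(\mu_2-\mu_1)\,x/q .\end{gathered}\tag{3}$$
In sparse states one also has $h_0,h_1=1+o_\eta$.

### B. Uninfected/infected comparison

Selection can increase $y$ even when the infection is rare. The next result identifies a quantity that it cannot increase. For $X\in\mathbb R^3$ let $\hat X_j=X_1+\dots+X_j$, and put
$$z=\max_{j=1,2,3}\frac{\hat W_j}{\hat U_j},\qquad z^*=\frac1\phi-1 .$$
Notice that $y\le z\le|W|/U_1$.

**Theorem 1 (A barrier independent of spraying).** For every strategy and all $t\ge t_0\ge0$,
$$\min\{z(t),z^*\}\le z(t_0)+\int_{t_0}^t\frac{|v|}{U_1}\,dt' .\tag{4}$$
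If $v_1=v_2=0$, then $U_1$ may be replaced by $n$ in (4). ■

*Proof.* Let $f_1\ge f_2\ge f_3\ge0$ and $X,Y\in\mathbb R^3_+$. Then
$$f\cdot B(X,Y)=(a_1-a_2)\frac{\hat X_1+\hat X_2}{2}+a_2\hat X_3,$$
where $a_1=f_1Y_r+f_2Y_s\ge a_2=f_2Y_r+f_3Y_s\ge0$. This expression is nondecreasing in each $\hat X_j$, and by symmetry in each $\hat Y_j$. Therefore
$$f\cdot\alpha^W\le z(1+z)\,f\cdot\alpha^U .$$

The function $z$ is locally absolutely continuous. At almost every time, for an index $j$ attaining the maximum,
$$\hat U_j\,\dot z=\sum_{i\le j}(\dot W_i-z\dot U_i).$$
Take $f_i=M_i$ for $i\le j$ and $f_i=0$ otherwise. The birth terms on the right-hand side sum to at most $z(\phi(1+z)-1)\,f\cdot\alpha^U$. This is nonpositive when $z\le z^*$.

For the death terms, let $Q=W-zU$ and $\bar\mu_i=u\mu_i+(1-u)\mu_0$. Then $\hat Q_j=0$ and $\hat Q_i\le0$ for all $i$. By (H3) and summation by parts, the death terms sum to at most
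$$-\sum_{i\le j}\bar\mu_iQ_i=\sum_{i<j}(\bar\mu_{i+1}-\bar\mu_i)\hat Q_i\le0 .$$
Thus $\dot z\le\max_j\hat v_j/\hat U_j$ almost everywhere on $\{z\le z^*\}$. Both claims follow by integration. □

## IV. Least release

The results are expressed through the constants
$$\ell=\mu_3-m_3,\qquad \sigma=S(1),\qquad \chi=\ell-\mu_1,\qquad \vartheta=1-\frac{\mu_0}{m_0}\in(0,1).$$
In a sparse sprayed population, $\ell$ is the rate of decline of the susceptible mosquitoes, and $\sigma\ge0$ is the advantage of heterozygotes over them. The share of the resistant homozygotes already born grows at rate $\chi$. Resistance is *recessive* when $\sigma=0$.

We also need
$$h_*=\min\Big\{1,\frac{\mu_3}{m_3}\Big\},\qquad \sigma_*=S(h_*),\qquad \lambda=\frac\phi2m_2h_*-\mu_2^W .$$
Here $h_*$ is the level of competition at which a sprayed susceptible population settles, and $\lambda$ is the growth rate of rare infected heterozygotes in that population. The factor $\frac12$ arises because, while infection is rare, infected males transmit almost no genes.

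Since $m_3h_*-\mu_3=-|\ell|_+$, we have
$$\sigma_*=m_2h_*-\mu_2+|\ell|_+,\qquad\text{so that}\qquad \lambda>0\ \Longrightarrow\ \sigma\ge\sigma_*>|\ell|_+>\chi .\tag{5}$$

All asymptotic statements below are for $q_0\to0$, under (H1)–(H4).

**Theorem 2 (Partly or fully dominant resistance).** Assume $\sigma>0$, and let
$$\gamma_s=\frac{|\ell|_+-\vartheta\,|\chi-2\sigma|_+}{\sigma},\qquad \gamma_r=\gamma_s+\frac{|\lambda|_+}{\sigma_*}.$$
Then $J_s=q_0^{\gamma_s+o(1)}$, and both $J$ and $J_r$ equal $q_0^{\gamma_r+o(1)}$. ■

A resistant strain thus improves the exponent if and only if $\phi m_2h_*/\mu_2^W>2$. Mixing genotypes brings no further improvement of the exponent.

**Theorem 3 (Recessive resistance).** Assume $\sigma=0$ and $\ell>0$, and let
$$\Gamma=\max_{\tau\ge|\chi|_+}\frac{(\ell-\vartheta\tau)(\tau-\chi)}{\Delta\,(\tau+m_3)} .\tag{6}$$
Then $J$, $J_r$ and $J_s$ all equal $\exp\big(-(\Gamma+o(1))/q_0\big)$. ■

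The constant $\Gamma$ is positive because $|\chi|_+<\ell<\ell/\vartheta$.

**Theorem 4 (Weak insecticide).** Assume $\ell<0$. Then $c\le J_s\le C$ for small $q_0$. If moreover $\lambda<0$, which is automatic when $\sigma=0$, the same holds for $J$ and $J_r$. ■

Only the borderline case $\sigma=\ell=0$ is not covered by Theorems 2–4.

**Theorem 5 (Uninterrupted spraying).** Assume $\chi>2\sigma$. Among successful strategies for which $u$ is the indicator function of an interval, the infimum of the costs is $q_0^{2\ell/\chi+o(1)}$. ■

When $\chi>2\sigma>0$,
$$\gamma_s-\frac{2\ell}{\chi}=\frac{(\chi-2\sigma)(\ell-\vartheta\chi)}{\sigma\chi}>0,$$
so uninterrupted spraying loses a power of $q_0$. When $\chi>0=\sigma$, it loses an exponential factor. In both cases the susceptible mosquitoes vanish so fast that the resistant homozygotes present at the start simply outlive them. Pauses let these homozygotes mate with susceptible partners, which moves their alleles into heterozygotes that the insecticide can kill.

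## V. Lower bounds

Fix a successful strategy of cost $I$. We may assume $I\le1$. Let $\eta\le\min\{1,z^*,K\}$ be small, and let $q_0<\eta$.

Let $T^*$ be the first time at which $y=\eta$. It is finite because the strategy succeeds. Let $T\le T^*$ be the first time at which $\max\{q,y\}=\eta$. The state is rare on $[0,T]$. By Theorem 1,
$$I\ge\eta\min_{[0,T^*]}U_1,\qquad\text{and}\qquad I\ge\eta\min_{[0,T^*]}n\quad\text{if }v_1=v_2=0.\tag{7}$$

### A. Depth of the bottleneck

Once resistance is common, spraying can gain only a bounded factor.

**Proposition 6 (After resistance has spread).** For $\eta$ small enough, if $T<T^*$ then $U_1\ge c\,n(T)$ on $[T,T^*]$. ■

*Proof.* Since $m_0>\mu_0$ and $m_1>\mu_1$, there is $\eta_0\in(0,\frac12)$ with the following properties. If $n,y\le\eta_0$, then $D_0\ln n>0$. If in addition $q\ge1-\eta_0$, then $D_1\ln n>0$.

Take $\eta\le\eta_0$. On $[T,T^*]$ we have $q\ge\eta$ and $y\le\eta$. Whenever also $q\le1-\eta_0$, formula (2c), Lemma A.1 and $\Delta>0$ give $D_1q\ge c$. As $D_1\ln n$ is bounded, the function
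$$\ln\min\{n,\eta_0\}+Cq$$
is nondecreasing on $[T,T^*]$ for $C$ large. Since $n$ is bounded, $n\ge c\,n(T)$ on this interval. Finally $U_1=nq^2\xi\ge c\,n$ there, by Lemma A.1. □

**Proposition 7 (While resistance is rare).** In each case below, the bound holds on $[0,T]$ for $\eta$ small enough.

1. If $\ell<0$, then $n\ge c$.
2. If $\ell\ge0$, $\sigma>0$ and $a>\ell/\sigma$, then $n\ge cq_0^a$.
3. If $\chi>2\sigma>0$ and $a>\gamma_s$, then $U_1\ge cq_0^a$.
4. If $\sigma=0$, $\ell>0$ and $G>\Gamma$, then $n\ge c\,e^{-G/q_0}$. ■

*Proof.* In each case we find a function $V$ with $D_0V\ge0$ and $D_1V\ge0$ in sparse states. Given $t\le T$, let $t_0$ be the last time in $[0,t]$ at which $n\ge\eta$. Then
$$V(t)\ge V(t_0),\qquad n(t_0)\ge\eta,\qquad q(t_0)\ge q_0 .\tag{8}$$

*Cases 1 and 2.* Take $V=\ln n$ and $V=\ln n+a\ln q$ respectively, and apply (3) and (8).

*Case 3.* Here $\sigma\gamma_s>\ell-\chi+2\sigma>2\sigma$, so $a>2$. Choose $p\in(0,\vartheta)$ such that $a\sigma-\ell+p(\chi-2\sigma)>0$, and put
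$$V=\ln(nq^a\xi^p)=(1-p)\ln n+(a-2p)\ln q+p\ln U_1 .$$
We have $D_k\ln U_1\ge-\mu_k$ for $k=0,1$. In sparse states, (3) therefore gives
$$D_0V\ge m_0(\vartheta-p)-o_\eta>0,\qquad D_1V\ge a\sigma-\ell+p(\chi-2\sigma)-o_\eta>0 .$$
Since $\xi\ge c$, (8) yields $nq^a\xi^p\ge cq_0^a$. Since $a>2$ and $p<1$, we also have $U_1=nq^2\xi\ge c\,nq^a\xi^p$.

*Case 4.* Now $m_2=m_3$ and $\mu_2=\mu_3$. Define the nondecreasing function
$$\Lambda(\xi)=m_1-m_3+(\mu_3-\mu_1)\xi .$$
By (2c), $D_1q/q^2=(1+o_\eta)\Lambda(\xi)$ in sparse states. If moreover $\xi$ stays in a fixed bounded set, (2) gives
$$D_0\xi=m_0(1-\xi)+o_\eta,\qquad D_1\xi=m_1+\chi\xi+o_\eta .$$

For $\tau\ge0$ with $\tau>\chi$, put $\xi_\tau=(m_1+\tau)/(\tau-\chi)$. Using $\Delta=m_1+\chi$, one finds $\Lambda(\xi_\tau)=\Delta(\tau+m_3)/(\tau-\chi)$. Thus (6) reads
$$\Gamma=\max_\tau\frac{\ell-\vartheta\tau}{\Lambda(\xi_\tau)} .\tag{9}$$

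We claim that for each $\xi\ge0$ there is $p\ge0$ such that
$$\vartheta+p(1-\xi)>0,\qquad G\Lambda(\xi)-\ell+p(m_1+\chi\xi)>0 .\tag{10}$$

- If $m_1+\chi\xi\le0$, then $\chi<0$ and $\xi\ge\xi_\tau$ for $\tau=0$. By (9), $G\Lambda(\xi)>\ell$, so $p=0$ works.
- If $m_1+\chi\xi>0$ and $\xi\le1$, any large $p$ works.
- If $m_1+\chi\xi>0$ and $\xi>1$, then $\xi=\xi_\tau$ for $\tau=(m_1+\chi\xi)/(\xi-1)>|\chi|_+$. At $p=\vartheta/(\xi-1)$, the second expression in (10) equals $G\Lambda(\xi_\tau)-\ell+\vartheta\tau$, which is positive by (9). A slightly smaller $p$ satisfies both inequalities.

Moreover $p=0$ works for all large $\xi$. This was just shown if $\chi<0$. If $\chi\ge0$, then $\mu_3>\mu_1$ and $\Lambda$ is unbounded.

Conditions (10) are open in $(\xi,p)$ and convex in $p$. A partition of unity therefore provides a continuous solution $p(\xi)$ that vanishes on some half-line $[\bar\xi,\infty)$. Its primitive $P$ is bounded. Put
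$$V=\ln n-G/q+P(\xi).$$
In sparse states with $\xi\le\bar\xi$, the quantities $D_0V/m_0$ and $D_1V$ differ by $o_\eta$ from the left-hand sides of (10), which have positive minima on $[0,\bar\xi]$. For $\xi\ge\bar\xi$,
$$D_0V=m_0\vartheta+o_\eta>0,\qquad D_1V\ge G\Lambda(\bar\xi)-\ell-o_\eta>0 .$$
Now (8) gives $\ln n\ge-G/q_0-C$. □

### B. Gain from hitchhiking

When $\chi\le2\sigma$, the first inequality in (7) is not sharp in general. It ignores that resistant infected females mostly mate with susceptible males. We account for this by comparing each infected genotype with its own power of the wild population.

**Proposition 8 (Limit of hitchhiking).** Let $a\ge0$ satisfy $a\sigma_*>\lambda+|\ell|_+$. If $\ell\ge0$, assume also $a\sigma>\ell$. Then $I\ge cq_0^a$. ■

*Proof.* Until $\eta$ is fixed in Step 4, the constants do not depend on $\eta$, provided it is small.

*Step 1: the infected population.* On $[0,T]$, the overall resistance frequency $\bar q=(U_r+W_r)/|A|$ is at most $2\eta$. Also
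$$\alpha^W=\big(\bar qW_r,\ \bar qW_s+(1-\bar q)W_r,\ (1-\bar q)W_s\big).$$
Put $(\pi_1,\pi_2,\pi_3)=(0,\phi/2,\phi)$, and
$$d_{0,i}=\pi_im_0h_0-\mu_0^W,\qquad d_{1,i}=\pi_im_ih_1-\mu_i^W,\qquad d_i=ud_{1,i}+(1-u)d_{0,i}.$$
With $W_0:=0$, we obtain
$$\dot W_i\le d_iW_i+m_0W_{i-1}+2\eta m_0|W|+v_i .\tag{11}$$

*Step 2: low densities.* Suppose first $\ell<0$. The function $F(n)=m_3h(m_3n)-\mu_3$ is strictly decreasing and vanishes at some $K_1>0$. By (H1) and (H2), $m_0h(m_0n)-\mu_0\ge F(n)$. Hence $K\ge K_1$, and $D_k\ln n\ge F(n)-o_\eta$ for $k=0,1$. It follows that on $[0,T]$ we have $n\ge K_1-o_\eta$ and
$$h_1\le h_*+o_\eta .\tag{12}$$
Put $n_0=K_1/2$. Then $n>n_0$ on $[0,T]$.

Suppose now $\ell\ge0$. Then $h_*=1$ and (12) is trivial. We have
$$m_0-\mu_0>\max\{0,\ \phi m_0-\mu_0^W\},\qquad a\sigma-\ell>\max\{0,\ \lambda,\ \phi m_3-\mu_3^W\}.$$
By (3) and continuity, there is $n_0\in(0,K]$ such that, in rare states with $n\le n_0$,
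$$D_k\ln(nq^a)\ge|d_{k,i}|_++c\qquad(k=0,1;\ i=1,2,3).\tag{13}$$

*Step 3: all densities.* We claim that, on $[0,T]$,
$$D_k\ln(n^{\pi_i}q^a)\ge d_{k,i}+c\qquad(k=0,1;\ i=1,2,3).\tag{14}$$
By (3), the difference $D_k\ln(n^{\pi_i}q^a)-d_{k,i}$ is bounded below, up to $o_\eta$, by the following quantities:

- $\mu_0^W-\pi_i\mu_0>0$, if $k=0$;
- $\mu_i^W-\pi_i\mu_i>0$, if $k=1$ and $i\in\{1,3\}$;
- $(a-\frac\phi2)S(h_1)+\mu_2^W-\frac\phi2\mu_2$, if $k=1$ and $i=2$.

If $a\ge\phi/2$, the last quantity is at least $\mu_2^W-\frac\phi2\mu_2>0$. Otherwise it is nonincreasing in $h_1$, and its value at $h_*$ is $a\sigma_*-\lambda-\frac\phi2|\ell|_+>0$. In view of (12), this proves (14).

*Step 4: a weighted sum.* Define
$$H_i=q^a\min\{n/n_0,\ (n/n_0)^{\pi_i}\}.$$
Since $n$ is bounded, $c\,nq^a\le H_i\le Cnq^a$. By Steps 2 and 3, $\frac{d}{dt}\ln H_i\ge d_i+c$ almost everywhere on $[0,T]$. Moreover $H_1$ is nondecreasing, with $H_1(0)=q_0^a$. Hence $H_i\ge cq_0^a$ and $n\ge cq_0^a$ on $[0,T]$.

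For $\varepsilon\in(0,1)$ let $Z=\sum_i\varepsilon^iW_i/H_i$. By (11),
$$\dot Z\le\big(-c+C\varepsilon+C\eta\varepsilon^{-2}\big)Z+Cq_0^{-a}|v| .$$
Fix $\varepsilon$, and then $\eta$, so that the bracket is negative. Then
$$y(T)\le CZ(T)\le Cq_0^{-a}I .$$
If $T=T^*$, the left-hand side equals $\eta$ and we are done. Otherwise, Theorem 1 on $[T,T^*]$ and Proposition 6 give
$$\eta\le\frac{|W(T)|}{U_1(T)}+\int_T^{T^*}\frac{|v|}{U_1}\,dt\le C\,y(T)+\frac{CI}{n(T)}\le Cq_0^{-a}I .\qquad\square$$

### C. Proof of the lower bounds

*Theorem 2.* Suppose $\chi\le2\sigma$. Then $\gamma_s=|\ell|_+/\sigma$, and the bound on $J_s$ follows from (7), Proposition 6 and cases 1–2 of Proposition 7. Since $\sigma_*=\sigma$ when $\ell\ge0$, we have $\gamma_r=(|\ell|_++|\lambda|_+)/\sigma_*$. Proposition 8 thus applies to every $a>\gamma_r$, which bounds $J$ and hence $J_r$.

Suppose $\chi>2\sigma$. Then $\lambda\le0$ by (5), so $\gamma_r=\gamma_s$. The bound on $J$, and hence on $J_r$ and $J_s$, follows from (7), Proposition 6 and case 3 of Proposition 7.

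*Theorem 3.* Use (7), Proposition 6, case 4 of Proposition 7, and the inequality $U_1=nq^2\xi\ge cq_0^2n$.

*Theorem 4.* For $J_s$, use (7), Proposition 6 and case 1 of Proposition 7. For $J$, use Proposition 8 with $a=0$. If $\sigma=0$, then $\lambda=\frac\phi2\mu_2-\mu_2^W<0$, as stated.

*Theorem 5.* Let $u=\mathbf 1_{[t_a,t_b)}$ with $t_b\le\infty$, and let $p>\ell/\chi>1$. In sparse states, (2d) gives
$$D_1\ln(nx^p)\ge p\chi-\ell-o_\eta>0 .$$
Also $D_0\ln n>0$ whenever $n,y\le\eta$, so $n\ge\eta$ up to time $\min\{t_a,T\}$. Hence (8) holds for $V=\ln(nx^p)$ and $t\le\min\{T,t_b\}$. As $x\ge cq_0^2$, this gives
$$U_1=nx\ge nx^p\ge cq_0^{2p}.$$
By Proposition 6, a bound of the same form holds up to time $t'=\min\{T^*,t_b\}$. Theorem 1 then gives $y(t')\le Cq_0^{-2p}I$.

If $t'<T^*$, there is no spraying on $[t',T^*]$. On this interval $n\ge\min\{n(t'),\eta\}\ge cq_0^{2p}$. Since $y\le z^*$ there,
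$$\dot y=\Big(m_0h_0\big(\phi-\tfrac1{1+y}\big)+\mu_0-\mu_0^W\Big)y+\frac{|v|}{n}\le\frac{|v|}{n}.$$
In both cases $\eta=y(T^*)\le Cq_0^{-2p}I$. □

## VI. Release strategies

### A. Spraying followed by a release

By Lemma A.3, an uninfected population of size $n$ can be replaced at cost $Cn$, with any one genotype and without spraying. Applied at time $0$, this gives the upper bounds of Theorem 4, and those of Theorem 2 whose exponent is zero.

Let now $\ell>0$. We drive $n$ down before applying Lemma A.3. Choose $\tau\ge0$ with $\ell_\tau:=\ell-\vartheta\tau>0$, and take
$$v=0,\qquad u\equiv\frac{m_0}{m_0+\tau},\qquad\text{so that}\qquad \dot f=u\Big(D_1f+\frac{\tau}{m_0}D_0f\Big).\tag{15}$$
Let $T\le\infty$ be the first time at which $q=\eta$. Since $h\le1$, (3) gives
$$n(t)\le Ke^{-(u\ell_\tau-o_\eta)t},\qquad t\le T.\tag{16}$$
The state is therefore sparse from some time $t_1=t_1(\eta)$ until $T$. By Lemma A.1, $T\to\infty$ as $q_0\to0$. On $[t_1,T)$,
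$$\begin{aligned}\dot q&\le u(\sigma+o_\eta)q+(\mu_2-\mu_1)x,\\ \dot x&=u(m_1+\tau+o_\eta)q^2+u(\chi-\tau+o_\eta)x .\end{aligned}\tag{17}$$

*Upper bounds with exponents $\gamma_s$ and $2\ell/\chi$.* Suppose $\beta_\tau:=\max\{\sigma,(\chi-\tau)/2\}$ is positive. By (17) and Lemma A.2,
$$T\ge\frac{\ln(1/q_0)-C}{u\beta_\tau+o_\eta}.$$
By (16), $n$ falls below $Cq_0^{\ell_\tau/\beta_\tau-o_\eta}$ in finite time. At that time we stop spraying and apply Lemma A.3. The parameter $\eta$ is arbitrarily small.

If $\sigma>0$, the choice $\tau=|\chi-2\sigma|_+$ gives $\ell_\tau/\beta_\tau=\gamma_s$. This proves $J_r,J_s\le q_0^{\gamma_s-o(1)}$. If $\chi>2\sigma$, the choice $\tau=0$ is an uninterrupted campaign and gives the exponent $2\ell/\chi$. This completes the proof of Theorem 5.

*Upper bound in Theorem 3.* Let $\tau$ attain the maximum in (6), so that $\tau>\chi$ and $\ell_\tau>0$. Since $\dot q\ge0$, (17) gives
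$$\dot\xi\le u(m_1+\tau+o_\eta)-u(\tau-\chi-o_\eta)\xi\qquad\text{on }[t_1,T).$$
By Lemma A.1, $\xi$ is bounded on bounded time intervals, uniformly in $q_0$. Hence $\xi\le\xi_\tau+o_\eta$ from some time $t_2(\eta)$ until $T$. By (2c), $\dot q/q^2\le u\Lambda(\xi)$ at all times. Integration yields
$$T\ge\frac{1/q_0-C}{u\Lambda(\xi_\tau)+o_\eta}.$$
By (16) and (9), $n$ falls below $Ce^{-(\Gamma-o_\eta)/q_0}$ in finite time. Lemma A.3 concludes the proof. □

### B. A resistant release carried by selection

The next result supplies the remaining upper bound of Theorem 2.

**Proposition 9 (Replacement by hitchhiking).** Assume $\lambda>0$, and let $0<a<\gamma_r$. Release $v=(q_0^a,0,0)$ on $[0,1]$ and nothing afterwards. For $q_0$ small, spraying with $u=1$ up to a suitable finite time gives a successful strategy. ■

*Proof.* Take $u\equiv1$. It suffices to reach the condition $n\le\delta\min\{|W|,1\}$ of Lemma A.3.

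Put $R=W_r$. Since $\alpha_1^W+\frac12\alpha_2^W\ge\frac12R$, equations (1) and (2b) give, at all times,
$$\dot R\ge\Big(\frac\phi2m_2h_1-\mu_2^W\Big)R+v_1,\qquad \frac{\dot n}{n}\le m_3h_1-\mu_3+Cq .\tag{18}$$
Fix $w_1\in(0,1]$ such that $\frac\phi2m_2h(2m_0w_1)-\mu_2^W\ge\lambda/2$.

*Step 1: growth while rare.* Let $T_1$ be the first time at which one of the inequalities
$$q\le\eta,\qquad y\le\eta,\qquad R\le\eta^2n$$
becomes an equality. All growth rates being bounded, $T_1\to\infty$ as $q_0\to0$.

Before $T_1$ we have $\dot n/n=F(n)+o_\eta$, where $F(n)=m_3h(m_3n)-\mu_3$ is strictly decreasing. Let $K_1$ be the zero of $F$ if $\ell<0$, and $K_1=0$ otherwise. There is $t_1=t_1(\eta)\ge1$ such that, on $[t_1,T_1)$,
$$n=K_1+o_\eta,\qquad h_1=h_*+o_\eta,\qquad \dot n/n=-|\ell|_++o_\eta .$$
By (18), $R/n$ is at least $cq_0^a$ at time $t_1$. It then grows at rate at least $\lambda+|\ell|_+-o_\eta$. Thus
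$$T_1\le C+\frac{a\ln(1/q_0)}{\lambda+|\ell|_+-o_\eta}.$$

By (2d), (3) and (5), Lemma A.2 applies on $[t_1,T_1]$ with $\beta=\sigma_*+o_\eta$. Also $\gamma_r=(\lambda+|\ell|_+)/\sigma_*$ by (5). Therefore
$$q(T_1)\le Cq_0^{\,1-a/\gamma_r-o_\eta},$$
which tends to zero with $q_0$ if $\eta$ is small.

On $[0,T_1]$, the inequality $\alpha_3^W\le W_3+R$ and (3) give
$$\frac{d}{dt}\frac{W_3}{n}\le-\big((1-\phi)m_3h_1-o_\eta\big)\frac{W_3}{n}+m_3\eta^2 .$$
Hence $y\le(2R+W_3)/n\le C\eta^2$, with $C$ independent of $\eta$. For small $\eta$ and $q_0$, the equality at $T_1$ must therefore be
$$R(T_1)=\eta^2n(T_1).$$
Fix such an $\eta$. Take it small enough that $n(T_1)\le\delta w_1/2$ if $\ell\ge0$, and $n(T_1)\ge K_1/2$ if $\ell<0$.

*Step 2: takeover.* For fixed $L$, Lemma A.1 shows that $q\to0$ uniformly on $[T_1,T_1+L]$ as $q_0\to0$. We claim that there are $L_1\ge0$ and $C_1$, independent of $L$, such that for $L\ge L_1$ and $q_0$ small,
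$$n\le\delta w_1\quad\text{and}\quad n\le C_1R(T_1+L_1)\qquad\text{on }[T_1+L_1,\,T_1+L].\tag{19}$$

If $\ell\ge0$, (18) gives $n\le2n(T_1)$ on $[T_1,T_1+L]$. So (19) holds with $L_1=0$.

If $\ell<0$, then $R(T_1)\ge c$. With $p=\phi m_2/(2m_3)$, (18) gives
$$\frac{d}{dt}\ln\frac{R}{n^p}\ge\lambda-Cq\ge\frac\lambda2 .$$
Since $R$ is bounded, $n^p\le Ce^{-\lambda(t-T_1)/2}$, which determines $L_1$. Moreover $R(T_1+L_1)\ge ce^{-\mu_2^WL_1}$. This proves (19).

If $|W|\ge w_1$ somewhere in $[T_1+L_1,T_1+L]$, the required condition holds at that time. Otherwise $|A|\le2w_1$ throughout this interval, so $R$ grows at rate at least $\lambda/2$ by (18). For $L$ large, (19) then gives $n\le\delta R\le\delta\min\{|W|,1\}$ at time $T_1+L$. □

**Remark (On/off spraying).** Theorems 2–4 remain true if $u$ is restricted to $\{0,1\}$. Intermediate values are used only in (15), over a finite time. System (1) is affine in $u$, so by averaging, fast periodic switching with the same mean approximates that trajectory uniformly. The value of $n$ passed to Lemma A.3 then changes by a factor arbitrarily close to one.

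## VII. Examples

The values below are obtained from the formulas of Section IV, with rates in days$^{-1}$.

The simulations of [1] use, for uninfected mosquitoes, $m_2\simeq18.6$, $m_3=18$, $\mu_2=0.059$ and $\mu_3=0.061$. Then $\ell<0$, and $\lambda<0$ for any infected rates satisfying (H3). By Theorem 4, such an insecticide can reduce the release by at most a bounded factor, however rare resistance is.

Consider next a strong adulticide, with $m_i=m_0$, $\mu_0=\mu_1=0.1$, $\mu_3=1.1$, $\mu_i^W=\mu_i$ and $\phi=2/3$. The table gives the least releases, omitting the $o(1)$ terms.

| Resistance | $m_0$ | $\mu_2$ | $J_s$ | $J_r$ |
|---|---|---|---|---|
| Dominant | $2$ | $0.1$ | of order $1$ | $q_0^{4/15}$ |
| Nearly recessive | $0.3$ | $1$ | $q_0^{14/3}$ | $q_0^{14/3}$ |
| Recessive | $0.3$ | $1.1$ | $e^{-\Gamma/q_0}$ | $e^{-\Gamma/q_0}$ |

In the second row, the exponent is attained by spraying a fraction $3/8$ of the time. In the third row, $\Gamma=(1-\sqrt{2/3})^2\simeq0.034$. In both of these rows, the best uninterrupted campaign requires $q_0^{16/7+o(1)}$ mosquitoes.

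## VIII. Conclusion

Under (H1)–(H4), and outside the borderline case $\sigma=\ell=0$, we have determined on the logarithmic scale how much insecticide can reduce a *Wolbachia* release when resistance is rare. The optimal rates are attained by spraying at constant intensity for a finite time, with one release period at the beginning or at the end. No feedback law and no mixture of genotypes improves them.

The lower bounds remain valid if the duration of the campaign or the amount of insecticide is constrained. The constructions rely on a closed deterministic population, and lose their literal meaning when the densities involved correspond to a few individuals. Demographic noise, immigration, a cost of resistance and incomplete incompatibility are not treated here.

## Appendix – Technical lemmas

**Lemma A.1 (A priori bounds).** For strategies of cost at most $1$, the following hold with constants depending only on the model.

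1. $|A|\le C$ and $h_0,h_1\ge c$.
2. $|\dot n|\le Cn$, $\ 0\le\dot q\le Cq$ and $q^2+x\le2q_0^2e^{Ct}$.
3. As long as $y$ has not exceeded $1$, $\ \xi\ge c$ and $U_3/n\ge c(1-q)^2$. ■

*Proof.* We have $|\alpha^U|+|\alpha^W|=|A|-n|W|/|A|$, which lies between $\frac34|A|$ and $|A|$. Hence
$$\frac{d|A|}{dt}\le\Big(m_0h\big(\tfrac34\phi m_3|A|\big)-\mu_0\Big)|A|+|v|,\qquad h_0,h_1\ge h(m_0|A|).$$
This gives point 1. Point 2 follows from (2), the inequality $x\le q$ and Grönwall's lemma.

While $y\le1$, the birth and death terms of (1) give
$$\dot x\ge cq^2-Cx,\qquad \frac{d}{dt}\frac{U_3}{n}\ge c(1-q)^2-C\frac{U_3}{n}.$$
Since $0\le\dot q\le Cq$, both $\zeta=\xi$ and $\zeta=U_3/(n(1-q)^2)$ satisfy $\dot\zeta\ge c-C\zeta$, with $\zeta(0)=1$. Point 3 follows. □

**Lemma A.2 (Growth of resistance).** Let $\beta,C_0\ge0$ and $\eta\le1$. Suppose that, on $[t_1,t]$,
$$q\le\eta,\qquad \dot q\le\beta q+C_0x,\qquad \dot x\le2\beta x+C_0q^2 .$$
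Then $q(t)\le Cq_0e^{(\beta+C_0\sqrt\eta)t}$, where $C$ depends only on $t_1$ and the model. ■

*Proof.* The function $\Psi=q^2+\sqrt\eta\,x$ satisfies
$$\dot\Psi\le2\beta\Psi+2C_0\eta x+C_0\sqrt\eta\,q^2\le2(\beta+C_0\sqrt\eta)\Psi .$$
Moreover $\Psi(t_1)\le Cq_0^2$ by point 2 of Lemma A.1, whose proof does not use the bound on the cost. □

**Lemma A.3 (Completion of replacement).**

1. There is $\delta\in(0,1)$ with the following property. If $n(t_0)\le\delta\min\{|W(t_0)|,1\}$, then taking $u=0$ and $v=0$ after $t_0$ is successful.
2. For every $\bar n$ there is $C$ with the following property. If $W(t_0)=0$ and $n(t_0)\le\bar n$, then success is achieved with $u=0$ after $t_0$, by releasing at most $Cn(t_0)$ mosquitoes of any one genotype. ■

*Proof.* As in [15], we keep the fraction of compatible matings too small for the uninfected population to persist. Put $\kappa=\mu_0/(2m_0)$. By (2a),
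$$u=0\ \text{ and }\ n\le\kappa|W|\quad\Longrightarrow\quad\dot n\le-\tfrac12\mu_0n .\tag{A.1}$$

For point 1, choose $w_0\in(0,1]$ with $\phi m_0h(2m_0w_0)>\mu_0^W$. Put $\delta=\kappa w_0$ and $w=\min\{|W(t_0)|,w_0\}$. At time $t_0$ the state lies in the set $\{n\le\kappa w,\ |W|\ge w\}$. In this set $n$ decays exponentially, by (A.1). Where $|W|=w$ we have $|A|\le2w_0$, so $|W|$ increases. The set is thus invariant, and the strategy succeeds.

For point 2, release at the constant rate $\rho\,n(t_0)$ on $[t_0,t_0+L]$. Since $\frac{d|W|}{dt}\ge|v|-\mu_0^W|W|$, we have $|W|\ge c\rho\,n(t_0)$ on $[t_0+1,t_0+L]$. Also $n(t_0+1)\le e^{m_0}n(t_0)$. Choose $\rho$ with $\kappa c\rho>e^{m_0}$. Then (A.1) applies throughout $[t_0+1,t_0+L]$. For $L$ large, depending only on $\bar n$ and the model, point 1 applies at time $t_0+L$. The cost is $\rho L\,n(t_0)$. □
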